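\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Craig Interpolation between Difference Logic and
Presburger Arithmetic:\\ A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Over the integers, \emph{Craig interpolation} procedures are known for
difference-bound constraints, for octagons, and for the whole of
\emph{quantifier-free Presburger arithmetic} (QFP). We determine all
fragments of QFP that contain the difference-bound constraints and are
closed under interpolation. A fragment may be generated by any set of
Presburger-definable predicates. We show that such a fragment has
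interpolation if and only if it has quantifier elimination, and we list
these fragments explicitly. On each half of the number line, a listed
fragment has two-variable constraints only, or addition between numbers of
comparable magnitude, or full addition. Difference bounds and octagons are
the only entries that need no divisibility constraints, and a single linear
inequality in three variables forces all of QFP. The list also classifies
the structures between $(\Z,0,<)$ and $(\Z,+,<)$ up to interdefinability.
\end{abstract}

\section{Introduction}

Given two inconsistent formulas $A$ and $B$, a \emph{Craig interpolant} is
a consequence of $A$ that contradicts $B$ and mentions only the variables
the two formulas share~\cite{craig}. Model checkers use interpolants as
candidate invariants and feed them back to the decision procedure that
produced them~\cite{mcmillan06}. They therefore need a constraint language
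that is closed under interpolation.

Over the integers, this requirement is delicate. The equalities $x=2y$ and
$x=2z+1$ have no interpolant built from linear inequalities, since any
interpolant must say that $x$ is even~\cite{mcmillan05}. One remedy is to
shrink the language to difference bounds $x-y\le c$, or to octagons
$\pm x\pm y\le c$. Another, taken by Brillout, Kroening and
Wahl~\cite{bkw}, is to work with all of \emph{quantifier-free Presburger
arithmetic} (QFP), including the \emph{stride constraints} $d\mid t$. This
leaves the question of what lies in between. Which coefficients, which
strides, and how many variables per constraint can a language admit before
interpolation forces it to admit everything?

\paragraph{Contribution}
We answer this question for all fragments of QFP that contain the
difference-bound constraints. The predicates of a fragment may be arbitrary
Presburger-definable relations, and there may be infinitely many of them.
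Theorem~\ref{thm:main} shows that such a fragment has interpolation exactly
if it has quantifier elimination. It also puts the interpolating fragments
in bijection with explicit algebraic data, which we call \emph{profiles}.

Besides the expected languages, the list contains two unfamiliar kinds. In
one, linear constraints are allowed among any number of variables, provided
that their values are within a constant factor of each other. In the other,
two numbers of comparable magnitude can be tested for congruence although
neither residue can be tested by itself.

Among the fragments that contain the difference bounds, we obtain the
following consequences. Exactly two have interpolation and avoid strides:
difference bounds and octagons. The only one that has interpolation and
contains a linear inequality in three or more variables is QFP. Each has a
least interpolating extension, which is computable if finitely many
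predicates are added to the difference bounds. Our results concern the
existence of interpolants; we claim no bounds on their size.

\paragraph{Related work}
Interpolation procedures for QFP are given in~\cite{bkw,bkrw,gls}, and
procedures for difference bounds and octagons in~\cite{cgs};
see~\cite{ruemmer} for a survey. The fragments of equalities and strides
treated in~\cite{jcg} lack the order and are outside our scope. These papers
treat individual languages. The model for a classification is Maksimova's
list of the superintuitionistic logics with interpolation~\cite{maksimova}.
Least interpolating extensions of first-order fragments are studied
in~\cite{tencate}, and the weak form of interpolation used in our proof is
the $\Delta$-closure of abstract model theory~\cite{mss}.

The closest results on definability are due to Conant and Choffrut.
Conant~\cite{conant} shows that no structure lies strictly between $(\Z,+)$
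and $(\Z,+,<)$. We start from the order instead of addition, and know of no
earlier classification of that interval. Choffrut~\cite{choffrut} decides
whether a Presburger relation is definable in certain fixed weaker logics;
in Corollary~\ref{cor:compute}, the weaker logic is part of the input. Our
case distinction is analogous to that between trivial and group-like points
of o-minimal structures~\cite{ps}. We borrow the use of local periodicity
from Muchnik~\cite{muchnik}, and the construction of $x-y+z$ from an
invertible binary operation from Mal'cev~\cite{malcev}. The proofs rely only
on Presburger's theorem and elementary polyhedral geometry.

\paragraph{Outline}
Section~\ref{sec:prelim} states the classification and shows that the listed
fragments have quantifier elimination. Section~\ref{sec:stride} assigns a
profile to every interpolating fragment and determines its stride
constraints. Section~\ref{sec:ineq} does the same for inequalities.
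Section~\ref{sec:together} reduces arbitrary predicates to these two cases
and draws the consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fragments and Craig Interpolants}

\begin{definition}
Let $\Sigma$ be a set of Presburger-definable relations on $\Z$ that
includes $x-y\le c$ and $x\le c$ for all $c\in\Z$. The \emph{fragment}
generated by $\Sigma$ consists of the relations defined by quantifier-free
formulas whose atoms are members of $\Sigma$ applied to variables.
\end{definition}
Thus every fragment contains the difference bounds. We identify formulas
with the relations they define, and we admit $\top$ and $\bot$.

\begin{definition}
A fragment $\F$
\begin{description}
\item[\textit{(1)}] has \emph{quantifier elimination} if it is closed under
projection;
\item[\textit{(2)}] has \emph{interpolation} if, for all inconsistent
$A,B\in\F$, some $I\in\F$ over their common variables satisfies
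$A\models I$ and $I\wedge B\models\bot$;
\item[\textit{(3)}] is \emph{$\Delta$-closed} if it contains every $X$ such
that $X$ and its complement are both projections of members of $\F$.
\end{description}
\end{definition}
Property (1) implies (2): project $A$ onto the common variables. Property
(2) implies (3): if $X=\exists y.\,A$ and $\neg X=\exists z.\,B$, then $X$
is the only interpolant for $(A,B)$.

\subsection{Quantifier-free Presburger Arithmetic}

By Presburger's theorem~\cite{presburger}, every definable relation is,
effectively, a Boolean combination of linear inequalities and stride
constraints. A \emph{form} is a homogeneous linear function with rational
coefficients. We write stride constraints as $\chi(x)+c\in\Z$, with $\chi$ a
form and $c\in\Q$.

The \emph{dimension} of a set $X\subseteq\Z^n$ is the least $k$ such that
finitely many rational affine subspaces of dimension at most $k$ cover $X$.
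The empty set has dimension $-1$.

\begin{lemma}\label{lem:period}
For every Presburger set $X\subseteq\Z^n$ there is an $m\ge1$ with the
following property. If $W$ is a rational affine subspace and $v\in m\Z^n$ is
parallel to $W$, then $\{x\in X\cap W: x+v\notin X\}$ has dimension less
than $\dim W$.
\end{lemma}
\begin{proof}
Take a quantifier-free definition of $X$, and let $m$ be a common period of
its strides. Adding $v$ can change only an inequality $\ell(x)\le c$ with
$\ell(v)\ne0$, and only if $\ell(x)$ takes one of finitely many values. Each
value defines a proper affine subspace of $W$.\qed
\end{proof}

\subsubsection*{Sorts}
A fragment may treat positive and negative numbers differently. We therefore
split $\Z$ into two copies of $\N$: an integer $x\ge0$ is the number $x$ of
\emph{sort}~$+$, and an integer $x<0$ is the number $-1-x$ of sort~$-$. A
relation belongs to a fragment exactly if its parts in all orthants do.
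Unless stated otherwise, each variable now ranges over $\N$ and carries a
sort. Every fragment contains the finite sets and the difference bounds
between variables of equal sort.

A \emph{cone} is a closed rational polyhedral cone in $\R_{\ge0}^d$ with
nonempty interior. It belongs to a fragment if its set of integer points
does. For $0\le\mu<1$, we write $S_\mu$ for the sector $\mu x\le y\le x$,
where $x$ and $y$ have the same sort.

\subsection{The Classification}

\begin{definition}
A \emph{profile} $\tau=(G,D,E,h)$ specifies, for all sorts $s,t$, a set
$G_{st}\subseteq\Q_{>0}$ of \emph{slopes} from $s$ to $t$, additive groups
$\Z\subseteq D_s\subseteq E_s\subseteq\Q$, and a \emph{level}
$h_s\in\{0,1,2\}$. The sorts $s,t$ are \emph{linked} if
$G_{st}\ne\emptyset$. We require:
\begin{description}
\item[\textit{(P1)}] $1\in G_{ss}$, $G_{ts}=G_{st}^{-1}$ and
$G_{rs}G_{st}\subseteq G_{rt}$;
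\item[\textit{(P2)}] $\lambda D_t=D_s$ and $\lambda E_t=E_s$ for
$\lambda\in G_{st}$;
\item[\textit{(P3)}] $(\lambda-1)E_s\subseteq D_s$ for $\lambda\in G_{ss}$,
and $E_s=D_s$ if $G_{ss}=\{1\}$;
\item[\textit{(P4)}] $G_{ss}=\Q_{>0}$ if $h_s\ge1$, and linked sorts have
the same level.
\end{description}
\end{definition}
Variables inherit levels and links from their sorts. Let $x,y$ be distinct
variables of sorts $s,t$, and let $c,c',c''\in\Q$. The \emph{atoms} of
$\tau$ are:
\begin{description}
\item[(a)] $x\le c$, $\;x\ge c$, and $y\le\lambda x+c$ for
$\lambda\in G_{st}$;
\item[(b)] $\alpha x+c\in\Z$ for $\alpha\in D_s$;
\item[(c)] $(\lambda x+c'\le y\le\lambda'x+c'')\wedge
\beta(y-\lambda x)+c\in\Z$ for $\lambda,\lambda'\in G_{st}$ and
$\beta\in E_t$;
\item[(d)] $(\bigwedge_{i\ne j}x_i\le Kx_j)\wedge\ell(x_1,\dots,x_k)\le c$
for $k\ge2$ linked variables of level~1, any form $\ell$ and any integer
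$K\ge1$;
\item[(e)] $\ell(x_1,\dots,x_k)\le c$ for linked variables of level~2 and
any form $\ell$.
\end{description}
The first conjunct in (c) and (d) is the \emph{guard}. We denote by
$\Lg(\tau)$ the set of relations whose part in each orthant is a Boolean
combination of atoms. By (P2), $G_{st}\subseteq D_s$. In particular,
$D_s=\Q$ at levels 1 and 2, where every stride constraint is thus a Boolean
combination of atoms~(b).

\begin{theorem}\label{thm:main}
Let $\F$ be a fragment of QFP containing the difference-bound constraints.
The following are equivalent:
\begin{description}
\item[\textit{(1)}] $\F$ has quantifier elimination;
\item[\textit{(2)}] $\F$ has interpolation;
\item[\textit{(3)}] $\F$ is $\Delta$-closed;
\item[\textit{(4)}] $\F=\Lg(\tau)$ for a profile $\tau$.
\end{description}
Every profile defines a fragment, and distinct profiles define distinct
fragments.
\end{theorem}

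\begin{example}
Let all slopes be 1, all groups $\Z$, and both levels 0. This gives
difference bounds if the two sorts are not linked, and octagons if they are.
Linked sorts of level 2 give QFP. Linked sorts of level 1 give a fragment
that contains $x+y=z\wedge 0\le y\le x\le 1000y$, but not $x+y=z$.

Now let $G_{++}$ be the powers of 3, $D_+=\Z[\frac13]$ and
$E_+=\frac12\Z[\frac13]$. The fragment contains
$x\le y\le3x\wedge 2\mid y-x$, but not $2\mid x$. The negative claims follow
from Lemma~\ref{lem:tests} below.\qed
\end{example}

\subsection{Exact Projection}

\begin{lemma}\label{lem:qe}
For every profile $\tau$, the set $\Lg(\tau)$ is a fragment with quantifier
elimination.
\end{lemma}
\begin{proof}
On integer points, a form takes a discrete set of values, and finitely many
values modulo 1. Hence negated atoms are positive combinations of atoms. It
suffices to eliminate a variable $y$, of sort $t$, from a conjunction $\phi$
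of atoms that all contain $y$. All variables of $\phi$ are then linked. If
$h_t=2$, Presburger's theorem applies.

Suppose that $\phi$ consists of atoms (a)--(c). For fixed values of the
other variables, the inequalities confine $y$ to an interval, and the
strides have a fixed period in $y$. The least solution, if there is one, is
within a fixed distance of a lower bound. It is therefore the value of one
of finitely many terms $c$ or $\kappa z+c$, with $\kappa$ a slope. We take
the disjunction over these terms, require that the term lie in $\N$ (atoms
(a) and (b)), and substitute it for $y$.

By (P1) and (P2), substituting $\kappa z+c$ turns an atom into an atom of
the same kind, unless its two variables become equal. In that case an
inequality becomes a bound or a truth value, and the stride in (c) becomes
an atom (b) by (P3). Substituting a constant in (c) leaves a finite set.

Finally, suppose that $\phi$ has an atom (d). Then $\phi$ contains bounds
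$x/K\le y\le Kx$ for some variable $x$. Choose $K'$ large. If $x\le K'$,
then $y$ takes finitely many values; we substitute them, which turns the
guarded atoms into finite sets. If $x>K'$, we distinguish for every further
variable $z$ whether $z<x/K'$, $z>K'x$, or neither holds. In the first two
cases, every two-variable inequality of $\phi$ between $y$ and $z$ has a
constant truth value, and every guard containing both is false. What remains
of $\phi$ involves only $y$ and variables within a factor $K'$ of $x$. We
eliminate $y$ by Presburger's theorem and guard the resulting inequalities
with the constant $K'^2$.

Clearly $\Lg(\tau)$ contains the difference bounds. Closure under
identification of variables follows from closure under projection.\qed
\end{proof}

\subsection{Cells}

Fix a profile $\tau$. A \emph{cell} is a cone $C$ defined by $u\ge0$ and
finitely many inequalities of two kinds.
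\begin{itemize}
\item \emph{Basic} inequalities have the shape $u_j\le\lambda u_i$, with
$i\ne j$ and $\lambda$ a slope. They generate a preorder, in which $u_j$ is
below $u_i$. We require that it compare any two linked variables. Its
equivalence classes are the \emph{clusters}.
\item Every other inequality $\ell(u)\le0$ involves only variables of one
cluster of level 1, or only linked variables of level 2.
\end{itemize}
Two variables of a cluster satisfy $\lambda u_k\le u_i\le\lambda'u_k$ on
$C$, for suitable slopes. Hence cells belong to $\Lg(\tau)$. A cell is a
product of \emph{factors}, one for each class of linked variables. At levels
0 and 1 it has the \emph{scaling property}: a point stays in $C$ if all
coordinates in an initial segment of the clusters of a class are multiplied
by the same number in $[0,1]$.

\begin{lemma}\label{lem:cells}
Let $Y\subseteq\N^d$ be in $\Lg(\tau)$. There are finitely many cells that
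cover $\R_{\ge0}^d$, and an integer point $w$ in each such cell $C$, so that
on $w+C$ the set $Y$ is a Boolean combination of strides from atoms (b) and
(c). If $\dim Y<d$, then $Y$ is disjoint from $w+C$.
\end{lemma}
\begin{proof}
Cut the orthant along the hyperplanes $u_j=\lambda u_i$ given by the atoms
(a) and the guards in a definition of $Y$, and along one such hyperplane for
each pair of linked variables. Far from the boundary of a resulting cone,
every guard has a constant truth value. If it is true, its variables lie in
one cluster. Cut further along $\ell=0$ for each atom (d) with a true guard
and each atom (e). The resulting cones are cells. If $w$ is far enough inside
$C$, all inequalities that matter are constant on $w+C$. Finally, a nonempty
periodic subset of $w+C$ has dimension $d$.\qed
\end{proof}

A set \emph{follows} a ray if it has an unbounded subset within bounded
distance of the ray. We consider only rays with positive coordinates.

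\begin{lemma}\label{lem:rays}
Let $Y\subseteq\N^d$ be in $\Lg(\tau)$, with $\dim Y<d$.
\begin{description}
\item[\textit{(i)}] If $d=2$ and $Y$ follows the rational ray $y=\lambda x$,
then $\lambda$ is a slope from the sort of $x$ to that of $y$.
\item[\textit{(ii)}] If $d=3$ and $Y$ follows infinitely many rays in a plane
$ax+by+cz=0$ with $abc\ne0$, then $x,y,z$ are linked and have level at least
1. If the ratios of the coordinates on these rays are unbounded, the level
is 2.
\end{description}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cells}, a ray followed by $Y$ is not interior to any of
the cells, so it lies on a facet. This gives (i), since either the facet is
basic or all positive rationals are slopes. In (ii), infinitely many of the
rays lie on one facet of one cell. Its inequality involves all three
variables. If the ratios are unbounded, we can choose the facet so that they
are unbounded on it, and then the variables do not form a cluster.\qed
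\end{proof}

A \emph{slope map} is a linear map each of whose components is zero or a
variable multiplied by a slope between the appropriate sorts. The next lemma
lets us vary one coordinate of a cell by itself.

\begin{lemma}\label{lem:probe}
Let $C$ be a cell and $u_i$ a variable of sort $s$. There are a vector $v$
with $v_i=0$ and a number $\mu\in G_{ss}\cup\{0\}$, $\mu<1$, such that
$(x,y)\mapsto xv+ye_i$ is a slope map, with $x,y$ of sort $s$, that sends
$S_\mu$ into $C$.
\end{lemma}
\begin{proof}
We work in the factor containing $u_i$ and set all other coordinates to
zero. At level 1 or 2, take a rational interior point $v+e_i$ and $\mu$
close to 1.

At level 0, all inequalities are basic. If none bounds $u_i$ from above,
take $v=0$ and $\mu=0$. Otherwise choose an interior point $p$. Let $L$ be
the largest lower bound on $u_i$ at $p$, possibly 0, and $U$ the smallest
upper bound. On the other coordinates, impose the inequalities not involving
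$u_i$, and require that $L$ be a largest lower bound, $U$ a smallest upper
bound, and $L\le U$. Apart from nonnegativity and trivial conditions, these
are basic inequalities.

Since $U-L$ is positive at $p$, it is positive on an extreme ray $v$ of this
system. The tight inequalities connect all positive coordinates of $v$, as
otherwise one connected component could be scaled both up and down. Hence
the ratios of these coordinates are slopes. Normalize $v$ by $U(v)=1$ and
put $\mu=L(v)$.\qed
\end{proof}
We call this map a \emph{probe} for $u_i$.

\section{Slopes and Stride Constraints}\label{sec:stride}

In this section and the next, $\F$ is a fixed $\Delta$-closed fragment.

\subsection{Fragment-Preserving Manipulations}

An \emph{$\F$-function} is a total function $\N^n\to\N$, with sorted
arguments and value, whose graph is in $\F$.

\subsubsection*{Substitution}
A total function $f$ whose graph is a projection of a member of $\F$ is an
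$\F$-function, because $y\ne f(x)$ is equivalent to
$\exists z.\,z=f(x)\wedge z\ne y$. Also, $\F$ is closed under substitution
of $\F$-functions: $\phi(f(x))$ and its negation are the projections of
$z=f(x)\wedge\phi(z)$ and $z=f(x)\wedge\neg\phi(z)$. In particular, $\F$ is
closed under shifts and substitution of constants, and $\F$-functions are
closed under composition and definition by cases.

\subsubsection*{Selection}
Let $R(x,y)$ and $S(x)$ be in $\F$, where $x,y$ are tuples. Suppose that the
fibers $\{y:R(x,y)\}$, for $x\in S$, are nonempty and have uniformly bounded
diameter. Then some tuple $f$ of $\F$-functions satisfies $R(x,f(x))$ on
$S$. Indeed, the lexicographically least point of the fiber is defined by
finitely many shifts of $R$. Put $f=0$ outside $S$. The graph of each
component of $f$ is then a projection of a member of $\F$.

\begin{definition}
Let $C\in\F$ be a cone. A form $\ell$ is \emph{approximable} on $C$ if some
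$\F$-function differs from $\ell$ by a bounded amount on the integer points
of $C$. A form $\chi$ is \emph{testable} on $C$ if
$\{u\in C:\chi(u)+c\in\Z\}\in\F$ for all $c\in\Q$.
\end{definition}
Approximability refers to a given sort of the value. Approximable forms are
nonnegative on $C$. The testable forms constitute an additive group, since
each takes finitely many values modulo 1.

\subsection{The Profile of a Fragment}

Let $x$ have sort $s$. We define $G_{st}$ as the set of rational
$\lambda>0$ such that $\lambda x$ is approximable with values of sort $t$,
and $D_s$ as the set of $\alpha$ such that $\alpha x$ is testable.

\begin{lemma}\label{lem:slopes}
If $\lambda\in G_{st}$, then $\floor{\lambda x}$ is an $\F$-function and
$\lambda\in D_s$. Condition (P1) holds, and $\F$ contains the atoms (a) and
(b).
\end{lemma}
\begin{proof}
Let $f$ approximate $\lambda x$. The error $e(x)=f(x)-\lambda x$ takes
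finitely many values, each on a Presburger set. So it has a least eventual
period $m$, and $\lambda m\in\Z$. The difference $\delta(x)=f(x+1)-f(x)$
also takes finitely many values, each on a set in $\F$. Its least eventual
period is $m$ too: if $m'$ is an eventual period of $\delta$, then
$e(x+m')-e(x)$ is eventually constant, and the constant is zero because $e$
is bounded.

Thus, for large $x$, the tuple $(\delta(x),\dots,\delta(x+m-1))$ and the
residue of $x$ modulo $m$ determine each other. The residue classes are
therefore in $\F$. This gives $\lambda\in D_s$, and lets us correct $f$ to
$\floor{\lambda x}$ by cases. The atoms (a) follow by cases on the
fractional part of $\lambda x$, and the atoms (b) by definition. Slopes
multiply by composition. The inverse slope comes from selecting $x$ in
$|f(x)-y|\le c$, for a large constant $c$.\qed
\end{proof}

\begin{example}
If $\F$ contains $y=2x$, then $\frac12$ is a slope and hence lies in $D_s$.
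This is the parity example of the introduction. Since slopes multiply, $\F$
must also contain $2^k\mid x$ for every $k$.\qed
\end{example}

\begin{lemma}[Restriction]\label{lem:restrict}
Let $S,C\in\F$ be cones and $\varphi$ a slope map with
$\varphi(S)\subseteq C$. If a form is approximable or testable on $C$, then
its composition with $\varphi$ has the same property on $S$.
\end{lemma}
\begin{proof}
Choose an integer point $w$ with $w-[0,1]^d\subseteq C$. The components of
$g(x)=\floor{\varphi(x)}+w$ are $\F$-functions, and $g$ maps $S$ into $C$.
The difference $g-\varphi$ takes finitely many values, each on a set in
$\F$. Both claims follow by substituting $g$.\qed
\end{proof}

We now complete the profile. If $G_{ss}=\{1\}$, put $E_s=D_s$. Otherwise,
$E_s$ is the set of $\beta$ such that $\beta(y-x)$ is testable on $S_\mu$
for every $\mu\in G_{ss}$ with $\mu<1$. The level $h_s$ is at least 1 if
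$G_{ss}=\Q_{>0}$ and $\F$ contains, in sort $s$ and for every $K$, the
relation
\[
\mathit{Add}_K:\quad x+y=z\ \wedge\ x\le Ky\ \wedge\ y\le Kx.
\]
It is 2 if, in addition, $\F$ contains $x+y=z$ in sort $s$. Let
$\tau=(G,D,E,h)$.

\begin{lemma}\label{lem:profile}
The tuple $\tau$ is a profile, and $\Lg(\tau)\subseteq\F$.
\end{lemma}
\begin{proof}
Clearly $\Z\subseteq D_s\subseteq E_s$ are groups. By (P1), linked sorts
satisfy $G_{ss}=G_{tt}$. Restriction along multiplication by $\lambda$ and
by $\lambda^{-1}$ gives (P2). For $\beta\in E_s$ and $\mu\in G_{ss}$,
$\mu<1$, restriction to the ray $y=\mu x$ gives $(\mu-1)\beta\in D_s$.
Multiplying by $-\mu^{-1}$ gives the same for $\mu^{-1}$, so (P3) holds. If
$h_s\ge1$ and $t$ is linked to $s$, then $1\in G_{st}$. The identity between
the sorts is then an $\F$-function, which proves (P4).

Consider an atom (c). If $G_{tt}=\{1\}$, its stride is a Boolean combination
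of atoms (b). Otherwise, by symmetry and restriction, $\beta(y-\lambda x)$
is testable on $\mu\lambda x\le y\le\mu^{-1}\lambda x$ for arbitrarily small
$\mu\in G_{tt}$. Such a sector contains all but finitely many points of the
guard.

In an atom (d) or (e), clear denominators and move the negative terms to the
other side. Both sides are then computed by iterated addition. Under the
guard of (d), a single relation $\mathit{Add}_{K'}$ covers all these
additions.\qed
\end{proof}

\subsection{Stride Constraints on a Cell}

\begin{lemma}\label{lem:sector}
Let $\mu\in G_{ss}\cup\{0\}$, $\mu<1$. If $\alpha x+\beta y$ is testable on
$S_\mu$, then $\beta\in E_s$.
\end{lemma}
\begin{proof}
Restriction to $y=x$ gives $\alpha+\beta\in D_s$, so $\beta(y-x)$ is
testable on $S_\mu$. Restriction to $y=\mu x$ gives $\beta(\mu-1)\in D_s$.
If $\mu=0$, we are done. Otherwise (P2) gives $\beta(\mu^j-1)\in D_s$ for
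all $j\ge0$. By restriction, $\beta(y-\mu^jx)$ is testable on
$\mu^{j+1}x\le y\le\mu^jx$, and hence so is $\beta(y-x)$. Finitely many of
these sectors cover any $S_{\mu'}$ with $\mu'>0$.\qed
\end{proof}

\begin{proposition}\label{prop:stride}
Let $C$ be a cell for $\tau$, and let $P\subseteq\Z^d$ be invariant under
$M\Z^d$ for some $M\ge1$. If $P\cap C\in\F$, then $P\cap C\in\Lg(\tau)$.
\end{proposition}
\begin{proof}
Let $\Pi$ be the lattice of all $v$ with $P+v=P$. Choose an integer point
$w$ with $w+[0,M]^d\subseteq C$. Two points $u,u'\in C$ are congruent modulo
$\Pi$ exactly if $P-u$ and $P-u'$ agree on this cube. Hence each coset of
$\Pi$, intersected with $C$, is defined by shifts of $P\cap C$ and lies in
$\F$. Write $\Pi=\{u:\chi_1(u),\dots,\chi_d(u)\in\Z\}$ with forms $\chi_j$.
These forms are testable on $C$, and their values modulo 1 determine
membership in $P$.

Call a form \emph{listed} if its stride constraints, intersected with $C$,
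are in $\Lg(\tau)$. The listed forms are a subgroup of the testable ones. It
suffices to show that every testable form $\chi=\sum_i\beta_iu_i$ is listed.

Terms of level 1 or 2 are listed, so we subtract them. For a variable $u_i$
of level 0 and sort $s$, restriction along a probe and
Lemma~\ref{lem:sector} give $\beta_i\in E_s$. Choose a representative $u_k$
in each cluster of level 0. For every other member $u_i$ we have
$\lambda u_k\le u_i\le\lambda'u_k$ on $C$, so $\beta_i(u_i-\lambda u_k)$ is
listed by (c). Subtracting these forms leaves a testable form
$\sum_k\gamma_ku_k$ in the representatives. Subtract also the terms that are
listed by (b).

Suppose that some term remains. Let $u_k$, of sort $s$, be the highest
remaining variable of its class. Evaluate a probe for $u_k$ at $x=y$, and
set the lower clusters to zero by the scaling property. This is a slope map
into $C$ along which the form equals $\gamma_kx$. Hence $\gamma_k\in D_s$,
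and the term would have been subtracted. So nothing remains.\qed
\end{proof}

\section{Inequality Constraints}\label{sec:ineq}

We now determine the forms that $\F$ can approximate on a cell. The main
step shows that any form which depends on two variables already yields
addition of comparable numbers, however narrow its sector may be.

\subsection{From a Binary Form to Addition}

\subsubsection*{Rounding}
Suppose that $G_{ss}=\Q_{>0}$ and that all arguments and values have sort
$s$. If $f$ approximates an integer form $\ell$ on a cone with error at most
$c\in\N$, then $\ell(u)=\floor{(f(Nu)+c)/N}$ on the cone for $N>2c$. So an
$\F$-function computes $\ell$ exactly there.

\begin{proposition}\label{prop:add}
Let $\mu\in G_{ss}\cup\{0\}$, $\mu<1$. If a form $ax+by$ with $ab\ne0$ is
approximable on $S_\mu$, with arguments and values of sort $s$, then
$h_s\ge1$.
\end{proposition}
\begin{proof}
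Write $\Gamma=G_{ss}$ and $z=ax+by$, and let $f$ approximate $z$. The form
$z$ is positive in the interior of $S_\mu$.

\emph{Step 1: $\Gamma$ is dense in $\R_{>0}$.} Suppose that $z=\gamma x$,
with $\gamma\in\Gamma$, on an interior ray $y=\rho x$. For a large constant
$c$, consider the relation
\[
(x,y)\in S_\mu\ \wedge\ |f(x,y)-\gamma x|\le c.
\]
For large $x$ its fiber is nonempty and, as $b\ne0$, within bounded distance
of $\rho x$. Selection gives $\rho\in\Gamma$. As $a\ne0$, the same holds if
$z=\gamma y$ on the ray. Thus, on interior rays,
\begin{equation}\label{eq:ratio}
z/x\in\Gamma\ \mbox{ or }\ z/y\in\Gamma\quad\Longrightarrow\quad
y/x\in\Gamma.
\end{equation}
On the two boundary rays, restriction gives $z/x\in\Gamma\cup\{0\}$.

If $\Gamma$ is not dense, it is cyclic. If $\Gamma=\{1\}$, then $\mu=0$, and
the boundary rays force $a=1$ and $b=-1$. Then $z=y$ on the ray $y=x/2$,
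contradicting (\ref{eq:ratio}). Otherwise, shrink the sector so that $\mu$
generates $\Gamma$. By (\ref{eq:ratio}), each of $z/x$ and $z/y$ stays
between two consecutive elements of $\Gamma$. Both ratios are strictly
monotone across the sector and lie in $\Gamma$ on its boundary. So each
changes by a factor $\mu^{\pm1}$, and their quotient changes by $1$ or
$\mu^{\pm2}$. But their quotient is $y/x$, which changes by $\mu^{\pm1}$.

\emph{Step 2: local rules.} Say that $\ell$ is approximable \emph{at}
$p\in\R_{>0}^n$ if $\ell(p)>0$ and some $\F$-function is within bounded
distance of $\ell$ on a conic neighborhood of $p$. Three rules apply.
\begin{itemize}
\item \emph{Composition.} If $\ell_1,\dots,\ell_k$ are approximable at $p$,
and $\ell$ at $(\ell_1(p),\dots,\ell_k(p))$, then
$\ell(\ell_1,\dots,\ell_k)$ is approximable at $p$.
\item \emph{Evaluation.} If $\ell$ is approximable at $p\in\Gamma^n$, then
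$\ell(p)\in\Gamma$.
\item \emph{Inversion.} If $\alpha x+\beta y$, with $\beta\ne0$, is
approximable at $(p,q)$ and has value $r$ there, then $(z-\alpha x)/\beta$
is approximable at $(x,z)=(p,r)$.
\end{itemize}
The first holds because bounded errors stay bounded, and the second is a
special case. For the third, Step 1 provides arbitrarily narrow sectors in
$\F$ around any ray. Let $g$ approximate $\alpha x+\beta y$ on such a sector
$S$ around $(p,q)$. Select $y$ in $(x,y)\in S\wedge|g(x,y)-z|\le c$, for
large $(x,z)$ in a narrow sector around $(p,r)$.

\emph{Step 3: convex combinations.} Choose $\gamma\in\Gamma$ with
$\mu<\gamma<1$. Then $a+b\gamma\in\Gamma$, and
$(ax+b\gamma y)/(a+b\gamma)=a'x+b'y$ is approximable at $(1,1)$, with
$a'+b'=1$ and $a'b'\ne0$. By inversion and composition, the ternary form
\[
a'\cdot\frac{x-b'y}{a'}+b'\cdot\frac{z-a'y}{b'}\;=\;x-y+z
\]
is approximable at $(1,1,1)$. It is therefore approximable at all points of
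$J^3$, for some open interval $J$ around 1.

Let $r\in J$ and $N\ge1$. By iteration, $x+j(y-x)$ is approximable at
$(1,1+(r-1)/N)$ for $0\le j\le N$. Invert the form with $j=N$ and compose
with the others. This shows that $(1-\theta)x+\theta z$ is approximable at
$(1,r)$, for every $r\in J$ and every rational $\theta\in[0,1]$.

\emph{Step 4: addition.} Take $r\in\Gamma\cap J$, $r\ne1$. By evaluation,
$\Gamma$ contains all rationals between 1 and $r$. Being a dense subgroup,
it is then all of $\Q_{>0}$. Given any real $\rho>0$, choose a rational
$\gamma$ with $\rho/\gamma\in J$, and put $\theta=\gamma/(1+\gamma)$. Then
\[
x+y=(1+\gamma)\bigl((1-\theta)x+\theta\,y/\gamma\bigr)
\]
is approximable at $(1,\rho)$. By compactness of $[1/K,K]$ and definition by
cases, $x+y$ is approximable on $x/K\le y\le Kx$. Rounding gives
$\mathit{Add}_K\in\F$.\qed
\end{proof}

\subsection{Inequality Constraints on a Cell}

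\begin{proposition}\label{prop:ineq}
Let $C$ be a cell for $\tau$, and let $\ell$ be approximable on $C$ with
values of sort $t$. Then the relation $u\in C\wedge y=\floor{\ell(u)}$, with
$y$ of sort $t$, is in $\Lg(\tau)$.
\end{proposition}
\begin{proof}
Let $\ell=\sum_ia_iu_i$; we may assume $\ell\ne0$. If $a_i\ne0$, restriction
along a probe for $u_i$ gives an approximable form $\ell(v)x+a_iy$ on
$S_\mu$. It is positive on one of the two boundary rays, so $u_i$ is linked
to $t$. Thus $\ell$ involves a single factor of $C$, and we set all other
coordinates to zero. If $h_t=2$, the claim follows from (e).

\emph{Level 0.} Let $a_i\ne0$. After composing with a slope to adjust the
sort of the value, Proposition~\ref{prop:add} gives $\ell(v)=0$. Restriction
to $y=x$ then shows that $a_i$ is a slope. In particular, no coefficient of
$\ell$ is negative. Suppose that $a_i,a_j>0$ with $i\ne j$, where
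$u_i\le\lambda u_j$ on $C$. The probe for $u_i$ has $v_j>0$, because
$v+e_i\in C$. So $\ell(v)>0$, a contradiction. Hence $\ell=a_iu_i$, and the
claim follows from (a).

\emph{Level 1.} Here $\F$ does not contain, in sort $t$, any relation
\begin{equation}\label{eq:small}
x+y=z\ \wedge\ y\le\varepsilon x\qquad(\varepsilon\in\Q_{>0}).
\end{equation}
Otherwise, its union with its mirror image and a suitable $\mathit{Add}_K$
would be the whole graph of addition.

Suppose that $\ell$ involves two clusters. Write a rational interior point of
the factor as $p+q$, where $q$ consists of the coordinates up to and
including the lowest cluster involved. For a generic point, $\ell(p)\ne0$
and $\ell(q)\ne0$. By the scaling property, $xp+yq\in C$ for $0\le y\le x$.
So $\ell(p)x+\ell(q)y$ is approximable on $S_0$, and $\ell(p)>0$. After
rescaling and rounding, an $\F$-function computes $x+y$ or $x-y$ on a sector
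$y\le\varepsilon x$. Either case yields (\ref{eq:small}).

Hence $\ell$ involves one cluster. Let $u_k$ be a member of it. Suppose that
$\ell(p)=0$ for an integer point $p$ of the factor with $p_k>0$. Choose an
integer point $q$ of the factor with $\ell(q)>0$, and set the clusters below
$u_k$ to zero in both points. Then $p$ is positive in all remaining
coordinates of the factor. For $x\le z\le2x$, each such coordinate of
$xp+(z-x)q\in C$ lies between $x$ and a constant multiple of $x$. By (d),
an $\F$-function computes it on that sector. Composition shows that
$\ell(q)(z-x)$ is approximable there. Rescaling and rounding yield
(\ref{eq:small}) with $\varepsilon=1$.

Therefore $\ell$ is positive on every extreme ray with $u_k>0$. It follows
that $u_k/K\le\ell(u)\le Ku_k$ on $C$ for some $K$. Apart from finitely many
values of the cluster, $\floor{\ell(u)}$ is within a constant factor of all
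its variables. The claim follows from (d).\qed
\end{proof}

\section{Putting it all together}\label{sec:together}

\subsection{Combining stride constraints with inequalities}

\begin{proposition}\label{prop:all}
If $\F$ is $\Delta$-closed and has profile $\tau$, then $\F=\Lg(\tau)$.
\end{proposition}
\begin{proof}
Write $\Lg=\Lg(\tau)$. By Lemma~\ref{lem:profile}, $\Lg\subseteq\F$. Suppose
that $X\subseteq\N^n$ is in $\F\setminus\Lg$ and has the least possible
dimension $d$. Then $d\ge1$. We replace $X$ twice by a simpler
counterexample.

\emph{One direction.} Cover $X$ by $r$ rational affine subspaces of
dimension $d$, and take $m$ from Lemma~\ref{lem:period}. For the direction
$V$ of any of these subspaces, choose a basis $v_1,\dots,v_d$ of $V$ in
$m\Z^n$, and put
\[
Q_V=\Bigl\{\sum_ik_iv_i: k_i\in\{0,\dots,r\}\Bigr\},\qquad
X_V=\{x:x+Q_V\subseteq X\}.
\]
Then $X_V\in\F$ and $X_V\subseteq X$. By Lemma~\ref{lem:period}, the set
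$X\setminus\bigcup_VX_V$ has dimension less than $d$, so it is in $\Lg$.
Hence some $X_V$ is not in $\Lg$.

A proper affine subspace of $x+V$ contains at most $(r+1)^{d-1}$ of the
$(r+1)^d$ points of $x+Q_V$. So for $x\in X_V$, the space $x+V$ is one of
the $r$ covering subspaces. Replacing $X$ by $X_V$, we may assume that $X$
lies in finitely many translates of $V$. After permuting coordinates,
\[
V=\{(u,\ell(u)):u\in\R^d\}
\]
for a tuple $\ell$ of $n-d$ forms. Let $\pi$ be the projection onto $u$. It
is injective on each translate of $V$.

\emph{One cell.} Take $m$ from Lemma~\ref{lem:period} for the new $X$.
Choose $M$ such that the lattice $\Lambda=\{(u,\ell(u)):u\in M\Z^d\}$ lies
in $m\Z^n$. Let $Z$ be the set of points of $X$ from which one of the steps
$\pm M(e_i,\ell(e_i))$ leaves $X$. Then $Z\in\F$ and $\dim Z<d$. Hence $Z$,
and by Lemma~\ref{lem:qe} also $\pi(Z)$, is in $\Lg$.

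Apply Lemma~\ref{lem:cells} to $\pi(Z)$. For each cell $C$, move $w$ further
inside so that $\pi(Z)$ has no point within distance $M$ of $w+C$ in the
maximum norm. Two points of $w+C$ that are congruent modulo $M$ are joined
by a path with steps $\pm Me_i$ that stays within distance $M$ of the
segment between them. The path avoids $\pi(Z)$, so a lift of it that starts
in $X$ stays in $X$. Therefore
\begin{equation}\label{eq:inv}
x\in X,\quad v\in\Lambda,\quad \pi(x),\pi(x+v)\in w+C
\quad\Longrightarrow\quad x+v\in X.
\end{equation}
The integer points of $C\setminus(w+C)$ lie in finitely many hyperplanes.
Hence the part of $X$ that lies above none of the sets $w+C$ has dimension
less than $d$. It is in $\F$, and so in $\Lg$. Thus the part above some
$w+C$ is not in $\Lg$. We replace $X$ by this part and shift it. Now
$\pi(X)\subseteq C$, and (\ref{eq:inv}) holds with $w=0$.

\emph{The contradiction.} Since $X\ne\emptyset$, property (\ref{eq:inv})
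shows that $\pi(X)$ contains all points of $C$ in some residue class modulo
$M$. Let $H\subseteq C$ be a cube of $M^d$ integer points. For every
$u\in C$, the relation $\bigvee_{e\in H}(u+e,y)\in X$ has a nonempty fiber,
within bounded distance of $\ell(u)$. By selection, each component of $\ell$
is approximable on $C$. By Proposition~\ref{prop:ineq}, the relation
$u\in C\wedge y=\floor{\ell(u)}$ is in $\Lg$.

For $c\in\Z^{n-d}$, let $Y_c=\{u\in C:(u,\floor{\ell(u)}+c)\in X\}$. These
sets are in $\F$ by substitution, and only finitely many are nonempty. By
(\ref{eq:inv}), each is the intersection of $C$ with a set invariant under
$M\Z^d$. Proposition~\ref{prop:stride} gives $Y_c\in\Lg$. Hence
\[
X=\bigcup_c\{(u,y):u\in Y_c\wedge y=\floor{\ell(u)}+c\}
\]
is in $\Lg$, a contradiction.\qed
\end{proof}

It remains to recover a profile from the fragment it defines. We call the
relations in the following lemma \emph{tests}.

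\begin{lemma}\label{lem:tests}
Let $\tau$ be any profile. Let $x$ have sort $s$, and let $y,z$ have sort
$s$ except in (i), where $y$ has sort $t$. The fragment $\Lg(\tau)$ contains
\begin{description}
\item[\textit{(i)}] $y=\floor{\lambda x}$, for $\lambda\in\Q_{>0}$, iff
$\lambda\in G_{st}$;
\item[\textit{(ii)}] $n\mid x$ iff $1/n\in D_s$;
\item[\textit{(iii)}] $(x,y)\in S_\mu\wedge n\mid y-x$, for
$\mu\in G_{ss}$ and $\mu<1$, iff $1/n\in E_s$;
\item[\textit{(iv)}] $\mathit{Add}_2$ iff $h_s\ge1$, and $x+y=z$ iff
$h_s=2$.
\end{description}
\end{lemma}
\begin{proof}
Each condition is sufficient by the definition of the atoms, using (P3) for
(iii). Necessity in (i) and (iv) is Lemma~\ref{lem:rays}. For (iii), apply
Lemma~\ref{lem:cells} and choose a cell $C$ whose interior meets that of
$S_\mu$. On $w+C$, the test is defined by strides whose coefficients of $y$
lie in $E_s$. Together with $\Z$, they generate a group
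$\frac1{n'}\Z\subseteq E_s$. Then $n'$ is a period in $y$, so $n\mid n'$ and
$1/n\in E_s$. The same argument in one variable gives (ii).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The implications (1)$\Rightarrow$(2)$\Rightarrow$(3) were noted in
Section~\ref{sec:prelim}. Proposition~\ref{prop:all} gives
(3)$\Rightarrow$(4), and Lemma~\ref{lem:qe} gives (4)$\Rightarrow$(1). A
group between $\Z$ and $\Q$ is generated by the fractions $1/n$ it contains.
So, by Lemma~\ref{lem:tests} and (P3), $\Lg(\tau)$ determines $\tau$.\qed
\end{proof}

\subsection{Consequences}

In the following statements, variables range over $\Z$ again. As before,
every fragment contains the difference bounds.

\begin{corollary}
Among the fragments whose predicates are Boolean combinations of linear
inequalities, exactly two have interpolation: difference bounds and
octagons.
\end{corollary}
\begin{proof}
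The unary relations of such a fragment are finite or cofinite in each sort,
so $D_+=D_-=\Z$. By (P2), every slope is 1. Then (P3) gives $E=D$, and (P4)
gives level 0. The only remaining choice is whether the sorts are
linked.\qed
\end{proof}

Let $\Gamma$ be a multiplicative group of nonzero rationals, and let
$\Z\subseteq D\subseteq\Q$ be an additive group with $\Gamma D=D$. We write
$\mathit{TV}(\Gamma,D)$ for the fragment generated by the bounds $x\le c$,
the inequalities $y\le\lambda x+c$ with $\lambda\in\Gamma$, and the strides
$\alpha x+c\in\Z$ with $\alpha\in D$, for all $c\in\Q$. It is defined by a
profile of level 0 with $D_s=E_s=D$. The slopes within a sort are the
positive elements of $\Gamma$, and those between the sorts are the absolute
values of the negative elements.

\begin{corollary}
Let $\F$ be a fragment with interpolation. If $\F$ contains a linear
inequality, or a satisfiable linear equality, with at least three nonzero
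coefficients, then $\F$ is QFP. The interpolating fragments generated by
equalities, inequalities and stride constraints are exactly QFP and the
fragments $\mathit{TV}(\Gamma,D)$.
\end{corollary}
\begin{proof}
Fix all but three variables, keeping an equality satisfiable. From an
inequality, remove a strictly stronger shifted copy. This gives a set in
$\F$ of dimension 2 that comes within bounded distance of every point of a
plane $ax+by+cz=0$ with $abc\ne0$. The plane contains rays, all in one open
orthant, on which $z/x$ is negative and tends to zero. By
Lemma~\ref{lem:rays}(ii), the two sorts are linked and have level 2.

Now suppose that $\F$ is generated by strides and by equalities and
inequalities in at most two variables. Discard the unsatisfiable generators.
Let $\Gamma$ be generated by the ratios $-a/b$ of the constraints
$ax+by\le c$ and $ax+by=c$ with $ab\ne0$. Let $D$ be the least
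$\Gamma$-stable group containing $\Z$ and all coefficients of the strides
$\chi(x)+c\in\Z$. Then $\F\subseteq\mathit{TV}(\Gamma,D)$.

Conversely, Lemma~\ref{lem:rays}(i), applied as above, shows that each ratio
gives a slope of $\F$ on both half-lines. Fixing all but one variable of a
stride, while keeping it satisfiable, shows that each of its coefficients
lies in $D_+\cap D_-$. By (P1) and (P2), $\F$ contains all generators of
$\mathit{TV}(\Gamma,D)$.\qed
\end{proof}

\begin{corollary}\label{cor:reducts}
Every fragment has a least interpolating extension, namely the set of
relations first-order definable from it. Up to interdefinability, the
reducts of $(\Z,+,<)$ that define $0$ and $<$ are in bijection with the
profiles.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, the interpolating fragments are exactly those
closed under first-order definitions. The difference bounds are definable
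from $0$ and $<$.\qed
\end{proof}

\begin{corollary}\label{cor:compute}
Given a finite set $\Sigma_0$ of Presburger formulas, one can compute the
profile of the least interpolating fragment that contains $\Sigma_0$ and the
difference bounds. One can also decide whether a given Presburger relation
belongs to this fragment.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:tests} and Corollary~\ref{cor:reducts}, the fragment is
the first-order closure of the difference bounds and the tests it contains.
Hence, over the difference bounds, $\Sigma_0$ is interdefinable with finitely
many tests. We require that each test (iii) come with the test (i) for its
$\mu$. Such tests, and definitions in both directions, can be found by
enumeration, since Presburger arithmetic is decidable.

The profile sought is the least one that meets the corresponding conditions
of Lemma~\ref{lem:tests}. To compute it, first close the given slopes and
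levels under (P1) and (P4). Each $G_{ss}$ is then finitely generated or
$\Q_{>0}$, and $G_{+-}$ is empty or a coset. Put into $D_s$ the number 1,
its given elements, and $(\lambda-1)\beta$ for the generators $\lambda$ of
$G_{ss}$ and the given elements $\beta$ of $E_s$. Close the groups under
(P2) and $D_s\subseteq E_s$. The last clause of (P3) holds by our
requirement on tests (iii). Each group is $\Q$ or a finitely generated
module over $\Z[G_{ss}]=\Z[1/k]$, for some $k$, and so has the shape
$\frac1n\Z[1/k]$.

Two profiles given in this way can be compared by prime factorization and
integer linear algebra. A relation belongs to the fragment exactly if adding
it to $\Sigma_0$ leaves the profile unchanged.\qed
\end{proof}

\section{Conclusion}

We have listed the interpolating fragments of QFP that contain the
difference bounds. For the design of constraint languages, the outcome is
restrictive. A language of linear and stride constraints in this range has
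interpolation only if it is QFP or reduces to two-variable inequalities and
unary strides. In the second case its coefficient ratios form a group, which
dictates the strides that must be present. Any further room comes from
treating the two signs differently, or from guards that compare magnitudes.

Some hypothesis on the fragment is needed for the equivalence with quantifier
elimination. Boolean combinations of atoms $x\le y$ are satisfiable in $\Z$
exactly if they are in $\Q$, so they have interpolants. Yet they cannot
express $\exists y.\,x<y<z$ over $\Z$. We leave open the classification of
languages that do not contain the difference bounds, and the size of
interpolants in the guarded fragments.

\end{document}
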